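\documentclass{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\gradient}{grad}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Real}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title[A determinant criterion for robust preconditioning]{A determinant criterion for parameter-robust multilevel preconditioning of local fitted norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

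\begin{abstract}
We consider families of norms $\|Du\|_{L^2}$ without essential boundary conditions. Here $D$ is a constant coefficient differential operator of bounded order and size that includes an invertible term of order zero. Its dependence on the parameters is arbitrary. If $\det(D(\zeta)^HD(\zeta))$ is uniformly comparable to a function of $|\zeta|$ on $\Cx^n$, then a multilevel method with vertex patch solves is a robust preconditioner on every bounded Lipschitz domain. For families that are invariant under a change of the unit of length, this condition is also necessary. If it fails, then on some cube no parameter-independent coarse spaces make the two-level Schwarz method robust and scalable.

Under the same condition, a uniformly stable problem with bilinear form $(KDu,Dv)$ and a bounded matrix $K$ can be solved to accuracy $Ch^s\|Du\|_{H^s}$ in $O(h^{-n})$ arithmetic operations, given the element integrals. The constants are independent of the parameters and no compatible discretization is needed. This covers the mixed Hodge Laplacian on closed exact complexes of homogeneous operators with constant complex rank.
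\end{abstract}

\keywords{Preconditioning, multilevel method, fitted norms, Hodge Laplacian, perturbed saddle point}
\subjclass[2020]{65F08, 65N55, 65N22, 65N30, 58J10}
\maketitle

\section{Introduction}

A parameter-robust solver is usually built in two stages \cite{MW}. One first finds norms in which the problem is uniformly well posed. One then approximates the Riesz maps of these norms at low cost, again uniformly in the parameters.

For perturbed saddle point problems, the fitted norms of Hong et al.~\cite{HKLP} make the first stage systematic. Boon, Kraus, Luber, and Lymbery \cite{BKLL} applied them to the mixed Hodge Laplacian on an arbitrary exact Hilbert complex and obtained the preconditioner
\begin{equation}\label{eq:BKLL}
\begin{bmatrix}(1+\alpha)^{-1}I+d^*d&\\&\alpha I+(1+\alpha)d^*d\end{bmatrix}^{-1}.
\end{equation}
Their implementation uses a structure-preserving discretization and direct solvers for the two blocks. This raises the question of whether the second stage admits an equally general theory. For which complexes, and more generally for which families of norms, do robust scalable solvers exist?

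Many individual cases are understood, including $H(\divergence)$ and $H(\curl)$ \cite{AFW,Hiptmair,HX} and nearly incompressible elasticity \cite{Schoberl}. The guiding principle is that the local spaces must decompose the kernel of the dominant term \cite{Schoberl,LWXZ}. Bhattacharjee \cite{Bh} recently turned this into a necessary and sufficient condition for several penalty terms. That result concerns a fixed finite-dimensional space and does not give uniformity in the mesh. Spectral coarse spaces \cite{EGLW} give robustness for general forms, but their dimension depends on the problem.

We answer the question for norms $\|Du\|_{L^2(\Omega)}$ with natural boundary conditions, where $D$ has constant coefficients and controls $u$ through a term of order zero, however small. The deciding condition is
\begin{equation}\label{eq:intro}
\det\big(D(\zeta)^HD(\zeta)\big)\le\Gamma\det\big(D(\zeta')^HD(\zeta')\big)\qquad\forall\zeta,\zeta'\in\Cx^n\text{ with }|\zeta|=|\zeta'|,
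\end{equation}
with $\Gamma$ independent of the parameters. We prove the following.
\begin{itemize}
\item Under \eqref{eq:intro}, an additive multilevel method is robust on every bounded Lipschitz domain. Its local spaces depend on $D$ only through its order and size (Theorem~\ref{thm:main}).
\item For scale invariant families, \eqref{eq:intro} is necessary for the existence, on all cubes, of robust scalable two-level methods with parameter-independent coarse spaces. Under a homogeneity assumption, which holds for \eqref{eq:BKLL} when $d$ is homogeneous, parameter-dependent coarse spaces of bounded dimension do not help either (Theorem~\ref{thm:main}).
\item Under \eqref{eq:intro}, uniformly stable problems of the form \eqref{eq:problem} below, definite or not, can be solved in linear complexity with parameter-uniform error bounds. No compatible discretization is required (Theorem~\ref{thm:solver}).
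\end{itemize}
Complex frequencies are essential here. The block $\varepsilon I+d^*d$ with $d=\divergence\gradient$ has a radial Fourier symbol, and yet it admits no robust scalable two-level method for $n\ge2$.

Several ingredients have known origins. Complex symbols and the Nullstellensatz were used for a single operator by Smith \cite{Smith}, and in combination with minors by Gmeineder and Schiffer \cite{GS}. We obtain uniformity from Skoda's division theorem \cite{Skoda}, which Brownawell \cite{Brownawell} used for degree bounds. Our extension operator combines kernels supported in a cone, as in Rychkov \cite{Rychkov}, with Grauert's bumping method \cite{Grauert}; for the de Rham complex see \cite{HLZ}. The preconditioner is of BPX type \cite{BPX}. Solving with frames, and avoiding discrete inf-sup conditions by least squares, are ideas from adaptive wavelet methods \cite{CDD,Stevenson}. To our knowledge, the criterion \eqref{eq:intro} is new in both directions.

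Section~\ref{sec:setting} describes the norms and the model problem, and Section~\ref{sec:framework} defines the criterion and the preconditioners. The characterization is proved in Section~\ref{sec:analysis}. Section~\ref{sec:solvers} derives discrete solvers, Section~\ref{sec:examples} treats examples, and Section~\ref{sec:conclusion} concludes.

\section{Weighted graph norms and the Hodge Laplace problem}
\label{sec:setting}

Fix positive integers $n,m,r,r'$. We consider $r'\times r$ matrices $D(\zeta)$ of real polynomials of degree at most $m$ in $n$ variables, and write $Du=D(\partial)u$. We call $D$ \emph{admissible} if there is a constant matrix $L_D$ with $L_DD(\zeta)=I$ for all $\zeta$. No bound on $L_D$ is assumed. For an open set $\Omega\subset\R^n$,
\[
Y=Y_D(\Omega)\coloneqq\{u\in L^2(\Omega)^r:Du\in L^2(\Omega)^{r'}\},\qquad\|u\|_Y\coloneqq\|Du\|_\Omega,
\]
is then a Hilbert space. Here $\|\cdot\|_\Omega$ and $(\cdot,\cdot)_\Omega$ refer to $L^2(\Omega)$. We write $\|\cdot\|_s$ for the norm of $H^s(\R^n)$ and $\|\cdot\|_{s,\Omega}$ for its infimum over all extensions from $\Omega$.

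From now on, $\Omega$ is a bounded Lipschitz domain. Given $\mathcal F\in Y'$ and a constant matrix $K$, we seek $u\in Y$ such that
\begin{equation}\label{eq:problem}
\langle\mathcal Au,v\rangle\coloneqq(KDu,Dv)_\Omega=\langle\mathcal F,v\rangle\qquad\forall v\in Y.
\end{equation}
A family of such problems is \emph{uniformly stable} if there are positive constants $\bar C$ and $\underline\beta$, common to the family, with
\begin{equation}\label{eq:stable}
|K|\le\bar C,\qquad\|\mathcal Av\|_{Y'}\ge\underline\beta\|v\|_Y\quad\forall v\in Y.
\end{equation}

The mixed Hodge Laplace problem is of this type. Let $d_{k-1}$ and $d_k$ be homogeneous constant coefficient operators with $d_kd_{k-1}=0$, taken on their maximal domains in $L^2(\Omega)$. For $\alpha>0$, the bilinear form
\begin{equation}\label{eq:hodge}
(d_ku,d_kv)_\Omega+(d_{k-1}p,v)_\Omega+(u,d_{k-1}q)_\Omega-\alpha(p,q)_\Omega
\end{equation}
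equals $(KD_\alpha(u;p),D_\alpha(v;q))_\Omega$, where $K(y_1;y_2;y_3;y_4)=(y_4;y_2;-y_3;y_1)$ and
\[
D_\alpha(v;q)=\big((1+\alpha)^{-1/2}v;\ d_kv;\ \alpha^{1/2}q;\ (1+\alpha)^{1/2}d_{k-1}q\big).
\]
The Riesz map of $Y_{D_\alpha}(\Omega)$ is \eqref{eq:BKLL}.

\begin{theorem}[Boon et al.~{\cite[Section 4]{BKLL}}]\label{thm:BKLL}
If the kernel of $d_k$ is the range of $d_{k-1}$ and the range of $d_k$ is closed, then \eqref{eq:hodge} is uniformly stable for $\alpha>0$.
\end{theorem}

We also need one result from complex analysis. It is \cite[Th\'eor\`eme 1]{Skoda} with Skoda's parameters $\alpha=2$ and $q=n$, after padding $g$ with zeros if necessary.

\begin{theorem}[Skoda]\label{thm:skoda}
Let $f$ and the finitely many components $g_I$ of $g$ be entire on $\Cx^n$, and let $\phi$ be plurisubharmonic. If $\mathcal I=\int_{\Cx^n}|f|^2|g|^{-4n-2}e^{-\phi}<\infty$, then there are entire functions $w_I$ with $f=\sum_Ig_Iw_I$ and $\int_{\Cx^n}|w|^2|g|^{-4n}e^{-\phi}\le2\mathcal I$.
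\end{theorem}

\section{The determinant condition and the subspace correction framework}
\label{sec:framework}

\subsection{The determinant condition}

Let $\mu_D(\zeta)\in\bigwedge^r\Cx^{r'}$ be the exterior product of the columns of $D(\zeta)$. Its components are the \emph{maximal minors} $\det D_I(\zeta)$, where $I$ runs through the sets of $r$ rows. By the Cauchy--Binet formula and admissibility,
\[
\Delta_D(\zeta)\coloneqq\det\big(D(\zeta)^HD(\zeta)\big)=|\mu_D(\zeta)|^2>0.
\]

\begin{definition}
A family $\fD$ of admissible operators satisfies the \emph{determinant condition} if there is a constant $\Gamma$ such that
\begin{equation}\label{eq:det}
\max_{\zeta\in\Cx^n,\,|\zeta|=t}\Delta_D(\zeta)\le\Gamma\min_{\zeta\in\Cx^n,\,|\zeta|=t}\Delta_D(\zeta)\qquad\forall D\in\fD,\ \forall t>0.
\end{equation}
It is \emph{scale invariant} if for all $D\in\fD$ and $t>0$ there is a constant invertible matrix $T$ with $D(t\,\cdot)T\in\fD$.
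\end{definition}

Scale invariance says that the family is closed under a change of the unit of length. Any family can be enlarged to a scale invariant one without affecting \eqref{eq:det}. This amounts to asking for robustness in the size of the domain as well.

\subsection{Two-level methods}

Let $h_\ell=2^{-\ell}$ and let $\omega_{\ell,i}=h_\ell(i+[-1,1]^n)$, $i\in\mathbb Z^n$, be the vertex patches of the Cartesian grid of level $\ell$. For $H=h_L$ and a finite-dimensional space $V_0\subset Y$, let $C(D,H,V_0)\in(0,\infty]$ be the least constant $C$ such that every $u\in Y$ has a decomposition
\begin{equation}\label{eq:twolevel}
u=u_0+\sum_iu_i,\qquad\|u_0\|_Y^2+\sum_i\|u_i\|_Y^2\le C\|u\|_Y^2,
\end{equation}
in which $u_0\in V_0$ and $u_i\in Y$ vanishes outside $\omega_{L,i}$. Up to a factor between $1$ and $2^n+1$, this is the condition number of the additive Schwarz method with exact solves \cite{TW}.

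\subsection{A multilevel method}

Fix an integer $s_0\ge1$, which will be the highest order of convergence in Section~\ref{sec:solvers}, and put
\[
\bar s=2s_0+1,\qquad N=(2n+1)rm+1,\qquad\kappa=m+\bar s+2nN.
\]
Let $S_\ell$ be the space of tensor product splines on the grid of level $\ell$ with degree $2\kappa+1$ and smoothness $C^{m+\bar s}$ in each variable. These spaces are nested. For a coarse level $\ell_0$, let $Z_{\ell_0}=S_{\ell_0}^r|_\Omega$, with norm $\|D\cdot\|_\Omega$. For $\ell>\ell_0$ and each patch that meets $\Omega$, let
\[
Z_{\ell,i}=\Big\{z\in S_\ell^r:\supp z\subset\omega_{\ell,i},\ \int_{\R^n}z=0\Big\},\qquad\text{with norm }\|D\cdot\|_{\R^n}.
\]
Let $\bZ$ be the Hilbert sum of all these spaces, with norm $|\cdot|$. We write $z_\ell$ for the part of $z\in\bZ$ on level $\ell$, and $E_L$ for the truncation to levels $\ell\le L$. We set $|z|_s^2=\sum_\ell h_\ell^{-2s}|z_\ell|^2$.

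Let $Fz$ be the sum of all components of $z$, restricted to $\Omega$, and let $F':Y'\to\bZ$ be the adjoint of $F$. The preconditioner is
\begin{equation}\label{eq:P}
\mathcal P\coloneqq FF':Y'\to Y.
\end{equation}
It consists of one coarse solve and one solve on each patch. All patches of a level share one matrix, whose size does not depend on the level.

\section{Analysis of the preconditioners using the determinant condition}
\label{sec:analysis}

In Sections~\ref{sub:division}--\ref{sub:decomposition} we assume \eqref{eq:det} and let $D\in\fD$. The constants hidden in $\lesssim$ depend only on $n,m,r,r',s_0,\Gamma$, on $\Omega$, and on auxiliary choices that are independent of $D$. They are uniform in $s\in[0,\bar s]$.

\subsection{A uniform left inverse}
\label{sub:division}

The first lemma is the only place where we use \eqref{eq:det}. It provides a left inverse $W$ of $D$ up to a monomial. The matrix $W$ may be arbitrarily large, but $DW$ stays bounded, and the norm of $Y$ only sees $DW$.

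\begin{lemma}\label{lem:division}
For $h>0$ and $1\le j\le n$ there are real polynomial matrices $W=W_{j,h}$ and $R=R_{j,h}$ of degree at most $2N$, vanishing at the origin, such that
\begin{equation}\label{eq:division}
W(h\zeta)D(\zeta)=(h\zeta_j)^NI,\qquad D(\zeta)W(h\zeta)=R(h\zeta).
\end{equation}
The coefficients of $R$ are $\lesssim1$.
\end{lemma}

\begin{proof}
Since $D(\cdot/h)$ satisfies \eqref{eq:det} with the same $\Gamma$, we may take $h=1$. Let $\bar\mu=\max_{|\zeta|=1}|\mu_D(\zeta)|$ and $g=\mu_D/\bar\mu$. Then $g$ has degree at most $rm$ and bounded coefficients. Let $M(t)=\max_{|\zeta|=t}|g(\zeta)|$. The maximum principle, applied to $\lambda\mapsto g(\lambda\zeta)$ and to $\lambda\mapsto\lambda^{rm}g(\zeta/\lambda)$, shows that $M(t)$ is nondecreasing and $t^{-rm}M(t)$ is nonincreasing. With $M(1)=1$ and \eqref{eq:det}, this gives
\begin{equation}\label{eq:gbounds}
\Gamma^{-1/2}\min\{1,|\zeta|\}^{rm}\le|g(\zeta)|\le\max\{1,|\zeta|\}^{rm}.
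\end{equation}

Apply Theorem~\ref{thm:skoda} with $f=\zeta_j^{N-1}$ and $e^{-\phi}=(1+|\zeta|^2)^{-N-n}$. The lower bound in \eqref{eq:gbounds} gives $\mathcal I\le\Gamma^{2n+1}\int_{\Cx^n}(1+|\zeta|^2)^{-n-1}\lesssim1$. Using also the upper bound, we obtain
\[
\zeta_j^{N-1}=\sum_Ig_Iw_I,\qquad\int_{\Cx^n}|w|^2(1+|\zeta|^2)^{-2nrm-N-n}\lesssim1.
\]
Monomials are orthogonal on spheres. Hence the $w_I$ are polynomials of degree at most $2nrm+N-1$ with bounded coefficients. Since $g$ is real, we may replace these coefficients by their real parts.

Let $\mathsf E_I$ select the rows in $I$, so that $D_I=\mathsf E_ID$, and define
\[
W=\bar\mu^{-1}\zeta_j\sum_Iw_I\adj(D_I)\,\mathsf E_I,\qquad R=DW.
\]
Then $WD=\zeta_j^NI$. By Cramer's rule, every entry of $D\adj(D_I)$ is zero or, up to sign, a maximal minor of $D$. Thus every entry of $R$ is a sum of boundedly many terms $\pm\zeta_jw_Ig_{I'}$.
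\end{proof}

For a kernel $\varphi$, write $\varphi_\ell=h_\ell^{-n}\varphi(\cdot/h_\ell)$. We abbreviate $W_{j\ell}=W_{j,h_\ell}(h_\ell\partial)$ and $R_{j\ell}=R_{j,h_\ell}(h_\ell\partial)$, so that $DW_{j\ell}=R_{j\ell}$. We use the scaled norms $[g]_{a,\ell}^2=\int(1+h_\ell|\xi|)^{2a}|\hat g(\xi)|^2\,d\xi$.

Put $b=2N+\bar s+1$. For any functions $g_\ell$,
\begin{equation}\label{eq:synthesis}
\Big\|\sum_{\ell\ge1}R_{j\ell}g_\ell\Big\|_s^2\lesssim\sum_{\ell\ge1}h_\ell^{-2s}[g_\ell]_{b,\ell}^2.
\end{equation}
Indeed, with $\eta=h_\ell\xi$, Lemma~\ref{lem:division} gives
\[
h_\ell^{2s}(1+|\xi|)^{2s}\,|R_{j,h_\ell}(\mathrm i\eta)|^2(1+|\eta|)^{-2b}\lesssim|\eta|^2(1+|\eta|)^{-4}.
\]
The sum of the right-hand side over $\ell$ is bounded uniformly in $\xi$, so \eqref{eq:synthesis} follows from the Cauchy--Schwarz inequality. If the right-hand side of \eqref{eq:synthesis} is finite, then $\sum_\ell W_{j\ell}g_\ell$ converges in $Y_D(\R^n)$.

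\begin{lemma}\label{lem:reproducing}
Let $\mathcal K$ be the intersection of an open simplicial cone with an open ball centered at its vertex $0$. There are $\varphi,\psi^1,\dots,\psi^n\in C_c^\infty(\mathcal K)$, independent of $D$, with the following property.

Let $U\subset O$ be open sets with $U-\mathcal K\subset O$. Let $u\in Y_D(O)$ be extended by zero, let $f\in L^2(\R^n)^{r'}$ equal $Du$ on $O$, and put $g_{j\ell}=\psi^j_\ell*f$. Then
\begin{equation}\label{eq:reproducing}
u=\varphi*u+\sum_{\ell\ge1}\sum_{j=1}^nW_{j\ell}g_{j\ell}\qquad\text{on }U,
\end{equation}
and for every fixed $a$,
\begin{equation}\label{eq:analysis}
\sum_{\ell,j}h_\ell^{-2s}[g_{j\ell}]_{a,\ell}^2\lesssim\|f\|_s^2.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\varphi$ supported in the cone, with integral one and vanishing moments of orders $1,\dots,nN+\bar s$. Then all moments of $\psi=\varphi-\varphi_{-1}$ up to order $nN+\bar s$ vanish. Its support lies in an open parallelepiped inside the cone. Repeated integration along the edge directions writes $\psi$ as a sum of derivatives of order $nN+\bar s+1$ of test functions supported in that parallelepiped.

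Each such derivative contains a factor $\partial_j^N$. Hence $\psi=\sum_j\partial_j^N\psi^j$ with $\hat\psi^j(\xi)=O(|\xi|^{\bar s+1})$. After a common dilation, all supports lie in $\mathcal K$. The bound \eqref{eq:analysis} now follows from Plancherel's theorem and the rapid decay of $\hat\psi^j$.

On $U$, the first identity in \eqref{eq:division} gives
\[
(\varphi_\ell-\varphi_{\ell-1})*u=\sum_j(h_\ell\partial_j)^N(\psi^j_\ell*u)=\sum_jW_{j\ell}D(\psi_\ell^j*u)=\sum_jW_{j\ell}g_{j\ell}.
\]
Summation over $\ell$ proves \eqref{eq:reproducing}, because $\varphi_\ell*u\to u$ in $L^2$.
\end{proof}

\subsection{A uniform extension}

Multiplication by a cutoff function is in general not uniformly bounded in $Y$. We therefore cannot glue local extensions with a partition of unity. Instead, we enlarge the domain in one chart at a time.

\begin{lemma}\label{lem:extension}
There are an open set $\Omega'\supset\overline\Omega$, independent of $D$, and a linear map that assigns to $u\in Y$ a pair $\tilde u\in Y_D(\Omega')$, $f\in L^2(\R^n)^{r'}$, such that
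\[
\tilde u=u\text{ on }\Omega,\qquad D\tilde u=f\text{ on }\Omega',\qquad\|f\|_s\lesssim\|Du\|_{s,\Omega}.
\]
\end{lemma}

\begin{proof}
Let $\rho$ be the signed distance to $\partial\Omega$, negative in $\Omega$. There are open balls $U_1,\dots,U_A$ covering $\partial\Omega$, truncated cones $\mathcal K_a$ as in Lemma~\ref{lem:reproducing}, and $c>0$, such that
\begin{equation}\label{eq:cone}
\rho(x-y)\le\rho(x)-c|y|\qquad\forall x\in U_a,\ \forall y\in\mathcal K_a.
\end{equation}
To see this, replace $\Omega$ locally by the region below a Lipschitz graph. For $y$ in a narrow cone, this region contains the $c|y|$-neighborhood of its translate by $-y$. Comparing the signed distances of the two regions gives \eqref{eq:cone}.

Fix kernels for each $\mathcal K_a$ by Lemma~\ref{lem:reproducing}. Choose $0\le\chi_a\in C_c^\infty(U_a)$ with $\sum_a\chi_a>0$ on $\partial\Omega$, and put
\[
\rho_a=\rho-\epsilon(\chi_1+\dots+\chi_a),\qquad\Omega_a=\{\rho_a<0\}.
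\]
Then $\Omega_0=\Omega$, $\Omega_A\supset\overline\Omega$, and $\Omega_a\setminus\Omega_{a-1}\subset\supp\chi_a$. For small $\epsilon>0$, all the functions $\rho_0,\dots,\rho_A$ satisfy \eqref{eq:cone} with $c/2$. The support of the kernel $\varphi$ of $\mathcal K_a$ stays away from $0$. Hence, for small $\epsilon$,
\begin{equation}\label{eq:inclusions}
(\Omega_{a-1}\cap U_a)-\mathcal K_a\subset\Omega_{a-1},\qquad(\Omega_a\cap U_a)-\supp\varphi\subset\Omega_{a-1}.
\end{equation}

Let $u_0=u$ and let $f_0$ be the Stein extension of $Du$ \cite[Chapter VI]{Stein}. By interpolation, $\|f_0\|_s\lesssim\|Du\|_{s,\Omega}$. Suppose that $Du_{a-1}=f_{a-1}$ on $\Omega_{a-1}$. With the kernels of $\mathcal K_a$, define
\[
u^*=\varphi*u_{a-1}+\sum_{\ell,j}W_{j\ell}(\psi^j_\ell*f_{a-1}),\qquad f^*=\varphi*f_{a-1}+\sum_{\ell,j}R_{j\ell}(\psi^j_\ell*f_{a-1}).
\]
The first inclusion in \eqref{eq:inclusions} and \eqref{eq:reproducing} give $u^*=u_{a-1}$ on $\Omega_{a-1}\cap U_a$. The second gives $Du^*=f^*$ on $\Omega_a\cap U_a$. Moreover, $\|f^*\|_s\lesssim\|f_{a-1}\|_s$ by \eqref{eq:synthesis} and \eqref{eq:analysis}.

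The open sets $\Omega_{a-1}$ and $\Omega_a\cap U_a$ cover $\Omega_a$. Let $u_a$ equal $u_{a-1}$ on the first and $u^*$ on the second. Let $f_a=(1-\theta_a)f_{a-1}+\theta_af^*$, where $\theta_a\in C_c^\infty(U_a)$ equals one on $\supp\chi_a$. Then $Du_a=f_a$ on $\Omega_a$ and $\|f_a\|_s\lesssim\|f_{a-1}\|_s$. The pair $(u_A,f_A)$ has the required properties.
\end{proof}

\subsection{A norm-equivalent multilevel preconditioner}
\label{sub:decomposition}

We first approximate smooth functions by splines, with an error that depends only on their image under $D$.

\begin{lemma}\label{lem:coarse}
For $\ell\ge0$ there are linear operators $T_\ell:C^\infty(\R^n)^r\to S_\ell^r$ and $\mathcal T_\ell$, both acting cell by cell, such that
\[
D(w-T_\ell w)=\mathcal T_\ell Dw,\qquad\|\mathcal T_\ell g\|_{C^{\bar s}(\R^n)}\lesssim h_\ell\|g\|_{C^a(\R^n)}.
\]
The integer $a$ is independent of $D$ and $\ell$.
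\end{lemma}

\begin{proof}
Let $I^j$ be the piecewise Hermite interpolation in the variable $x_j$ on the grid of level $\ell$, with degree $2\kappa+1$ and smoothness $C^\kappa$. Put $X_jg=(1-I^j)\partial_j^{-N}g$. As $N\le\kappa$, this does not depend on the choice of the antiderivative, so $X_j$ acts cell by cell. In one variable, $X_jg$ is of class $C^\kappa$, and the Hermite error estimate gives
\begin{equation}\label{eq:hermite}
\|X_jg\|_{C^\kappa}\lesssim h_\ell\|g\|_{C^{2\kappa+2}}.
\end{equation}

Using Lemma~\ref{lem:division} at the fixed scale $h_0=1$, define $T^jw=w-W_{j0}X_jDw$ and $T_\ell=T^n\cdots T^1$. On a cell, write $w=\partial_j^N\tilde w$. Then $w=W_{j0}D\tilde w$ and $X_jDw=(1-I^j)D\tilde w$. Hence $T^jw=W_{j0}I^jD\tilde w$ is a polynomial of degree at most $2\kappa+1$ in $x_j$. The operators $T^i$ with $i\ne j$ preserve this property. Thus $T_\ell w$ is piecewise polynomial of the right degree.

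Next, $DT^j=(1-R_{j0}X_j)D$, so we may take
\[
\mathcal T_\ell=1-(1-R_{n0}X_n)\cdots(1-R_{10}X_1).
\]
Expand the product and commute operators that act in different variables. Each entry of $\mathcal T_\ell$ becomes a sum, with bounded coefficients, of tensor products of univariate operators $\partial^{a_1}$ and $\partial^{a_1}X_j\partial^{a_2}$ with $a_1,a_2\le2nN$. Every term has at least one factor of the second kind. Since $2nN+\bar s\le\kappa$, the estimate follows from \eqref{eq:hermite}.

The function $w-T_\ell w$ is a sum of terms of the same kind applied to $Dw$, with possibly large coefficients. It is therefore $\kappa-2nN=m+\bar s$ times continuously differentiable in each variable, and $T_\ell w\in S_\ell^r$.
\end{proof}

\begin{lemma}\label{lem:upper}
Fix $\ell_0$. For $z,z'\in\bZ$ and a constant matrix $K$,
\begin{equation}\label{eq:scs}
|(KDFz_\ell,DFz'_{\ell'})_\Omega|\lesssim|K|\,2^{-|\ell-\ell'|/2}|z_\ell|\,|z'_{\ell'}|.
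\end{equation}
Moreover, $\|Fz\|_Y\lesssim|z|$ and $\|DFE_Lz\|_{\bar s,\Omega}\lesssim h_L^{-\bar s}|z|$.
\end{lemma}

\begin{proof}
After scaling and translation, $g=Dz_{\ell,i}$ lies in a finite-dimensional space of $C^{\bar s}$ functions that is independent of $D$. Hence
\[
\|g\|_\infty+h_\ell\|\nabla g\|_\infty\lesssim h_\ell^{-n/2}\|g\|_0,\qquad\|g\|_{\bar s}\lesssim h_\ell^{-\bar s}\|g\|_0.
\]
The same bounds hold on $\Omega$ for the coarse component. The last claim follows from the finite overlap of the patches and a geometric sum over the levels.

For $\ell=\ell'$, finite overlap gives \eqref{eq:scs}. Let $\ell<\ell'$, $\vartheta=h_{\ell'}/h_\ell$, and $g'=Dz'_{\ell',i'}$. Then $\int g'=D(0)\int z'_{\ell',i'}=0$. If $\omega_{\ell',i'}\subset\Omega$, this gives $|(Kg,g')_\Omega|\lesssim|K|\vartheta^{n/2+1}\|g\|_0\|g'\|_0$, and $\supp g$ meets $\lesssim\vartheta^{-n}$ such patches. For patches that meet $\partial\Omega$, the factor is $\vartheta^{n/2}$, and there are $\lesssim\vartheta^{1-n}$ of them because the boundary is Lipschitz. The Cauchy--Schwarz inequality and finite overlap yield \eqref{eq:scs}. The case $K=I$ gives $\|Fz\|_Y\lesssim|z|$.
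\end{proof}

\begin{lemma}\label{lem:lower}
There is a level $\ell_0$, independent of $D$, and a linear map $G:Y\to\bZ$ such that
\[
FG=I,\qquad|Gu|_s\lesssim\|Du\|_{s,\Omega}\quad\forall s\in[0,\bar s].
\]
\end{lemma}

\begin{proof}
Take $(\tilde u,f)$ from Lemma~\ref{lem:extension}. Apply Lemma~\ref{lem:reproducing} with $O=\Omega'$, a neighborhood $U$ of $\overline\Omega$, and a sufficiently small $\mathcal K$. On $U$ we obtain
\[
\tilde u=w+\sum_{\ell,j}W_{j\ell}g_{j\ell},\qquad w=\varphi*\tilde u,\qquad Dw=\varphi*f.
\]
Let $\ell_0$ be so large that the cells of this level that meet $\Omega$ lie in $U$. Until $\ell_0$ is fixed, the hidden constants do not depend on it. Since $\|\varphi*f\|_{C^a}\lesssim\|f\|_0$, Lemma~\ref{lem:coarse} gives
\begin{equation}\label{eq:err1}
\|D(w-T_{\ell_0}w)\|_{s,\Omega}\lesssim2^{-\ell_0}\|f\|_0,\qquad\|DT_{\ell_0}w\|_\Omega\lesssim\|f\|_0.
\end{equation}

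Next, interpolate $g_{j\ell}$ on the grid of level $\ell+\ell_0$ by tensor product Hermite splines of degree $2\kappa+1$ and smoothness $C^\kappa$. Write the interpolant as $\sum_ig_{j\ell i}$, where $g_{j\ell i}$ collects the basis functions of the vertex $i$ and is supported in $\omega_{\ell+\ell_0,i}$. Note that $b\le\kappa$. Rescale so that $h_\ell=1$, and combine the interpolation error estimate in the maximum norm with the Sobolev embedding on unit cubes. For a fixed, sufficiently large $a$ this gives
\begin{equation}\label{eq:err2}
\Big[g_{j\ell}-\sum_ig_{j\ell i}\Big]_{b,\ell}\lesssim2^{-\ell_0}[g_{j\ell}]_{a,\ell},\qquad\sum_i[g_{j\ell i}]_{b,\ell}^2\le C(\ell_0)[g_{j\ell}]_{a,\ell}^2.
\end{equation}

Define $G_0u=z$ by
\[
z_{\ell_0}=(T_{\ell_0}w)|_\Omega,\qquad z_{\ell+\ell_0,i}=\sum_jW_{j\ell}g_{j\ell i},
\]
discarding patches that miss $\Omega$. The operator $W_{j\ell}$ has order at most $2N$ and no term of order zero, so $z_{\ell+\ell_0,i}\in Z_{\ell+\ell_0,i}$. We have $Dz_{\ell+\ell_0,i}=\sum_jR_{j\ell}g_{j\ell i}$. The second bounds in \eqref{eq:err1} and \eqref{eq:err2}, together with \eqref{eq:analysis}, therefore give
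\[
|G_0u|_s\le C'(\ell_0)\|Du\|_{s,\Omega}.
\]
The first bounds, together with \eqref{eq:synthesis} and \eqref{eq:analysis}, give
\[
\|D(u-FG_0u)\|_{s,\Omega}\lesssim2^{-\ell_0}\|Du\|_{s,\Omega}.
\]
Fix $\ell_0$ so that the resulting factor is at most $1/2$ for all $s\in[0,\bar s]$. Then $G=G_0\sum_{i\ge0}(I-FG_0)^i$ has the stated properties.
\end{proof}

\subsection{Reversing the implication}

We now drop the assumption \eqref{eq:det}. When it fails, there are complex plane waves that a coarse space cannot resolve and that the patches can only represent at high cost.

\begin{lemma}\label{lem:necessity}
Let $D_\nu$ be a sequence of admissible operators with
\[
\min_{|\zeta|=1}\Delta_{D_\nu}(\zeta)\Big/\max_{|\zeta|=1}\Delta_{D_\nu}(\zeta)\to0,
\]
and put $D_\nu^t(\zeta)=D_\nu(\zeta/t)$. There are a possibly rotated unit cube $\Omega$ and $c>0$ such that the following holds for all $H=h_L<1/(4\sqrt n)$.
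\begin{enumerate}
\item[(a)] For every finite-dimensional $V\subset H^m(\Omega)$ there is $t\ge1$ such that
\[
\limsup_\nu C(D_\nu^t,H,V^r)\ge c/H.
\]
\item[(b)] Suppose that every maximal minor of every $D_\nu$ is a homogeneous polynomial. Then for every $M_0$ there is $t\ge1$ such that $\limsup_\nu C(D_\nu^t,H,V_\nu)\ge c/H$ for all subspaces $V_\nu\subset Y_{D_\nu^t}(\Omega)$ of dimension at most $M_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We complexify all spaces, which does not change the constant in \eqref{eq:twolevel}. Hermitian products are linear in their first argument.

\emph{Step 1: a line through a zero.} Let $g_\nu=\mu_{D_\nu}/\max_{|\zeta|=1}|\mu_{D_\nu}|$. Along a subsequence, $g_\nu$ converges to a polynomial $g\not\equiv0$ that has a zero $\zeta_0\ne0$.

If $g$ has a purely imaginary zero other than $0$, let $\zeta_0$ be such a zero. For a generic real unit vector $e$, the polynomial $g$ does not vanish identically on $\zeta_0+\Cx e$, and for $n\ge2$ the vector $e$ is not parallel to $\zeta_0$. Otherwise let $e=\Real\zeta_0/|\Real\zeta_0|$. Then $\zeta_0+\Cx e$ contains nonzero imaginary points, so again $g$ does not vanish identically on it. In both cases $\zeta_0=\mathrm i\xi+\sigma_0e$ with real $\xi\perp e$ and $\Real\sigma_0\ge0$, and
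\[
g(\mathrm i\xi+\sigma e)=(\sigma-\sigma_0)^{k_0}\tilde g(\sigma),\qquad k_0\ge1,\quad\tilde g(\sigma_0)\ne0.
\]
Choose orthonormal coordinates $x=(x',x_n)$ with $e=e_n$ and with $\xi$ along the first axis if $\xi\ne0$. Let $\Omega=(-1,0)^n$ in these coordinates.

\emph{Step 2: plane waves.} The $r$-vector $\tilde g(\sigma_0)$ is a limit of decomposable ones, so it represents an $r$-dimensional subspace $X\subset\Cx^{r'}$. By Hurwitz's theorem, the scalar polynomials $\langle g_\nu(\mathrm i\xi+\sigma e),\tilde g(\sigma_0)\rangle$ have zeros $\sigma_\nu\to\sigma_0$. Put $\zeta_\nu=\mathrm i\xi+\sigma_\nu e$.

The product of two decomposable $r$-vectors is a Gram determinant, and $D_\nu(\zeta_\nu)$ is injective. Hence there are unit vectors $w_\nu=D_\nu(\zeta_\nu)v_\nu$ orthogonal to $X$. Along a subsequence, $w_\nu\to w$. Then $y=\tilde g(\sigma_0)\wedge w$ satisfies $|y|=|\tilde g(\sigma_0)|>0$.

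For $t\ge1$, define the isometry $\mathcal J:L^2(-1,0)\to L^2(\Omega)$ by $\mathcal Jf=e^{\mathrm it\xi\cdot x}f(x_n)$. The functions $u_\nu=e^{t\zeta_\nu\cdot x}v_\nu$ satisfy
\[
D_\nu^tu_\nu\to\mathcal Jf\quad\text{in }L^2(\Omega),\qquad f=e^{t\sigma_0x_n}w.
\]

\emph{Step 3: a test function.} Let $\gamma=1$ if $\Real\sigma_0=0$, and $\gamma=t$ otherwise. Fix $\chi\in C_c^\infty(-1,0)$ with integral one. Define $\psi$ by requiring, for all $f_1\in L^2(-1,0)^{r'}$ and in the sense of distributions,
\[
(f_1,\psi)=\int_{-1}^0\big\langle\tilde g(t^{-1}\partial_n)\wedge f_1,\,y\big\rangle\,e^{-t\sigma_0x_n}\chi(\gamma x_n)\,dx_n.
\]
Integration by parts gives $\bar\psi=e^{-t\sigma_0x_n}\sum_a(\gamma/t)^a\chi^{(a)}(\gamma x_n)y_a$, with vectors $y_a$ independent of $t$. Thus $\|\psi\|$ and $\|f\|$ are $O(\gamma^{-1/2})$, while $(f,\psi)=|y|^2/\gamma$. It follows that
\begin{equation}\label{eq:angle}
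(f,\psi)\ge c_1\|f\|\,\|\psi\|.
\end{equation}
Here $c_1>0$ depends only on $\sigma_0$, $\chi$, a lower bound for $|\tilde g(\sigma_0)|$, and upper bounds for the degree and coefficients of $\tilde g$.

The unit vectors $\Psi_t=\mathcal J\psi/\|\psi\|$ tend weakly to zero as $t\to\infty$. If $\Real\sigma_0=0$, this is the Riemann--Lebesgue lemma, since $\zeta_0\ne0$. Otherwise the measure of their support tends to zero.

\emph{Step 4: averaging a decomposition.} Fix $t$, and suppose that $C(D_\nu^t,H,V_\nu)\le C_0$ for all large $\nu$. Decompose $u_\nu$ as in \eqref{eq:twolevel}, with coarse part $u_\nu^0$. Let $u_\nu^\partial$ be the sum of the local terms whose patch meets the lateral boundary $\partial(-1,0)^{n-1}\times[-1,0]$. Split the remaining local terms into $u_\nu^+$ and $u_\nu^-$, according to whether the center of the patch has $x_n>-1/2$ or not. By finite overlap, each of these three sums has squared norm at most $2^nC_0\|D_\nu^tu_\nu\|_\Omega^2$.

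The function $u_\nu^\partial$ is supported in a cylinder whose cross section has measure $O(H)$. Hence
\begin{equation}\label{eq:lateral}
\|\mathcal J^*D_\nu^tu_\nu^\partial\|\le c_2(C_0H)^{1/2}\|D_\nu^tu_\nu\|_\Omega,\qquad c_2=c_2(n).
\end{equation}
The functions $u_\nu^\pm$ vanish near the lateral boundary. Integration by parts in $x'$ gives
\[
f_\nu^\pm\coloneqq\mathcal J^*D_\nu^tu_\nu^\pm=D_\nu(\mathrm i\xi+t^{-1}e\,\partial_n)\,\mathcal J^*u_\nu^\pm.
\]
The exterior product of $\mu_D$ with any column of $D$ is zero. Therefore $g_\nu(\mathrm i\xi+t^{-1}e\,\partial_n)\wedge f_\nu^\pm=0$, and every weak limit point $f^\pm$ of the bounded sequence $f_\nu^\pm$ satisfies
\[
(t^{-1}\partial_n-\sigma_0)^{k_0}\big(\tilde g(t^{-1}\partial_n)\wedge f^\pm\big)=0\quad\text{on }(-1,0).
\]
Now $f^+$ vanishes on $(-1,-3/4)$ and $f^-$ vanishes on $(-1/4,0)$. Uniqueness for ordinary differential equations gives $\tilde g(t^{-1}\partial_n)\wedge f^\pm=0$. Consequently $(f_\nu^\pm,\psi)\to0$.

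Let $\Pi_\nu$ be the $L^2$ projection onto $D_\nu^tV_\nu$. Test the identity $D_\nu^tu_\nu=D_\nu^t(u_\nu^0+u_\nu^\partial+u_\nu^++u_\nu^-)$ with $\Psi_t$. By \eqref{eq:angle} and \eqref{eq:lateral},
\begin{equation}\label{eq:key}
c_1\le C_0^{1/2}\Big(\liminf_\nu\|\Pi_\nu\Psi_t\|_\Omega+c_2H^{1/2}\Big).
\end{equation}
It remains to make the lower limit at most $H^{1/2}$, since then $C_0\ge c_1^2(1+c_2)^{-2}H^{-1}$.

\emph{Step 5: the coarse space.} In case (a), all spaces $D_\nu^tV^r$ lie in one finite-dimensional subspace of $L^2(\Omega)^{r'}$. As $\Psi_t$ tends weakly to zero, a large $t$ suffices.

In case (b), each component $g_I$ is homogeneous, of some degree $a_I\le rm$. The zero set of $g$ is then a complex cone. This forces $n\ge2$, and it forces $\xi\ne0$ in both cases of Step 1.

For $\tau\in[1,2]$, repeat Steps 2--4 with $D_\nu(\tau\,\cdot)$, $g_\nu(\tau\,\cdot)$, and $t\tau$ in place of $D_\nu$, $g_\nu$, and $t$. The operator $D_\nu^t$, the line, and the cube are unchanged, and $\tilde g_I$ is multiplied by $\tau^{a_I}$. We obtain \eqref{eq:key} for unit vectors $\Psi_{t,\tau}$ of tangential frequency $t\tau\xi$, with $c_1$ independent of $t$ and $\tau$.

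Use the finitely many $\tau$ with $t\tau|\xi|\in2\pi\mathbb Z$, along a common subsequence. The corresponding $\Psi_{t,\tau}$ are orthonormal, so $\sum_\tau\|\Pi_\nu\Psi_{t,\tau}\|_\Omega^2\le M_0$. For large $t$ there are more than $M_0/H$ of them, and one of them gives a lower limit of at most $H^{1/2}$.
\end{proof}

The preceding lemmas combine to the main result.

\begin{theorem}\label{thm:main}
For a family $\fD$ of admissible operators, consider the following statements.
\begin{enumerate}
\item[(i)] $\fD$ satisfies the determinant condition \eqref{eq:det}.
\item[(ii)] For every bounded Lipschitz domain $\Omega$ there are $\ell_0$ and $C$ such that the multilevel preconditioner \eqref{eq:P} satisfies
\[
C^{-1}\|\mathcal G\|_{Y'}^2\le\langle\mathcal G,\mathcal P\mathcal G\rangle\le C\|\mathcal G\|_{Y'}^2\qquad\forall D\in\fD,\ \forall\mathcal G\in Y_D(\Omega)'.
\]
\item[(iii)] For every unit cube $\Omega$, of any orientation, there are finite-dimensional spaces $V_H\subset H^m(\Omega)$, independent of $D$, such that
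\[
\limsup_{H\to0}\ \sup_{D\in\fD}C(D,H,V_H^r)<\infty.
\]
\end{enumerate}
Then \textup{(i)} implies \textup{(ii)}, and \textup{(ii)} implies \textup{(iii)}. If $\fD$ is scale invariant, all three are equivalent. If, in addition, all maximal minors of all $D\in\fD$ are homogeneous, the equivalence persists when \textup{(iii)} allows arbitrary coarse spaces that depend on $D$ and have dimension bounded in terms of $H$ alone.
\end{theorem}

\begin{proof}
We have $\langle\mathcal G,\mathcal P\mathcal G\rangle=|F'\mathcal G|^2$. Thus (ii) says that $F$ is uniformly bounded and has a uniformly bounded right inverse. Under (i), this is the content of Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

Assume (ii). Let $H=h_L$ with $L\ge\ell_0$, and write $u=Fz$ with $|z|\lesssim\|u\|_Y$. Put $u_0=FE_Lz\in S_L^r|_\Omega$. Every patch of a level $\ell>L$ lies in the patch $\omega_{L,i}$ of a nearest vertex of level $L$. Assign it to one such $i$, and let $u_i$ be the sum of the components of $z$ assigned to $i$. The boundedness of $F$ gives \eqref{eq:twolevel} with a uniform constant. This is (iii) with $V_H=S_L|_\Omega$.

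Finally, let $\fD$ be scale invariant and suppose that (i) fails. After rescaling, $\fD$ contains a sequence as in Lemma~\ref{lem:necessity}. Each $D_\nu^t$ belongs to $\fD$ up to a constant invertible change of the unknowns, which preserves $V_H^r$, supports, and dimensions. The lower bounds of Lemma~\ref{lem:necessity} then contradict the respective version of (iii).
\end{proof}

\section{Discrete solvers for perturbed saddle point problems}
\label{sec:solvers}

In this section we assume \eqref{eq:det} and take $\ell_0$ from Lemma~\ref{lem:lower}.

\subsection{With a compatible discretization}

Let $h=h_L$ with $L\ge\ell_0$, and let $Y_h\subset Y$ be finite-dimensional. Suppose that there is a projection $\pi_h:Y\to Y_h$ that has norm at most $C_\pi$ and enlarges supports by at most $C_\pi h$. For the Hodge Laplacian on the de Rham complex and quasi-uniform meshes, the cochain projections of \cite{FW} are of this kind. Let $Y_{h,i}$ consist of the elements of $Y_h$ supported within distance $C_\pi h$ of $\omega_{L,i}$. Let $\mathcal R_i:Y_h'\to Y_{h,i}$ be the Galerkin solve on $Y_{h,i}$ in the inner product of $Y$.

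\begin{corollary}\label{cor:compatible}
The operator $\mathcal P_h=\pi_hFE_LF'\pi_h'+\sum_i\mathcal R_i$ is spectrally equivalent to the Riesz map $Y_h'\to Y_h$. The constants depend on $C_\pi$, but not on $D\in\fD$ or $h$.
\end{corollary}

\begin{proof}
We have $\mathcal P_h=BB'$, where $B(z,(v_i)_i)=\pi_hFz+\sum_iv_i$ acts on the Hilbert sum of $E_L\bZ$ and the spaces $Y_{h,i}$. This map is uniformly bounded by finite overlap. For $v\in Y_h$, apply $\pi_h$ to the decomposition $v=FE_Lz+\sum_iu_i$ from the proof of Theorem~\ref{thm:main}. Since $\pi_hu_i\in Y_{h,i}$, this gives a uniformly bounded right inverse of $B$.
\end{proof}

\subsection{Without a compatible discretization}

We now solve \eqref{eq:problem} directly with the splines $S_\ell$, on which no inf-sup condition is assumed. For an integer $J\ge1$, put
\[
L_j=\ell_0+jJ,\qquad\eta=2^{-\bar sJ/2}.
\]
Start from $u_0=0$. For $j=1,2,\dots$, consider on $E_{L_j}\bZ$ the quadratic functional
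\[
\Phi_j(z)=\big|E_{L_{j+\bar s}}F'\big(\mathcal F-\mathcal A(u_{j-1}+Fz)\big)\big|^2+\eta^2|z|^2.
\]
Its Hessian has condition number $O(\eta^{-2})$. A number of conjugate gradient steps that is independent of $j$ and $D$, started from zero, therefore yields $z^j$ with
\begin{equation}\label{eq:inexact}
\Phi_j(z^j)\le\min\Phi_j+\eta^2\Phi_j(0).
\end{equation}
We set $u_j=u_{j-1}+Fz^j\in S_{L_j}^r|_\Omega$.

\begin{theorem}\label{thm:solver}
Assume \eqref{eq:det} and \eqref{eq:stable}, and let $u$ solve \eqref{eq:problem}. There are $J$ and $C$, depending only on $n,m,r,r',s_0,\Gamma,\Omega,\bar C,\underline\beta$, such that with $h=h_{L_j}$
\[
\|u-u_j\|_Y\le Ch^s\|Du\|_{s,\Omega}\qquad\forall j\ge1,\ \forall s\in[0,s_0].
\]
Given the stiffness matrix and load vector in the B-spline basis of level $L_{j+\bar s}$, the computation of $u_j$ takes at most $Ch^{-n}$ operations in exact arithmetic.
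\end{theorem}

\begin{proof}
In the error analysis, the hidden constants may depend on $\bar C$ and $\underline\beta$, but not on $J$. Let $e_j=u-u_j$. For $j\ge1$ put
\[
z^\flat=E_{L_j}Ge_{j-1},\qquad\tau_j=|Ge_{j-1}-z^\flat|,\qquad\delta_j=\tau_j+\eta\|e_{j-1}\|_Y,
\]
and let $\delta_0=\|u\|_Y$. We have $\|e_{j-1}-Fz^\flat\|_Y\lesssim\tau_j$ and $|z^\flat|\lesssim\|e_{j-1}\|_Y$, so $\Phi_j(z^\flat)\lesssim\delta_j^2$. Since $\Phi_j(0)\lesssim\|e_{j-1}\|_Y^2$, \eqref{eq:inexact} gives $\Phi_j(z^j)\lesssim\delta_j^2$. For $w=z^\flat-z^j$, the triangle inequality yields
\[
|E_{L_{j+\bar s}}F'\mathcal AFw|+\eta|w|\lesssim\delta_j.
\]
By \eqref{eq:scs}, the part of $F'\mathcal AFw$ above level $L_{j+\bar s}$ has norm $\lesssim2^{-\bar sJ/2}|w|=\eta|w|$. Theorem~\ref{thm:main} and \eqref{eq:stable} then give $\|Fw\|_Y\lesssim|F'\mathcal AFw|\lesssim\delta_j$. As $e_j=(e_{j-1}-Fz^\flat)+Fw$, we conclude that
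\begin{equation}\label{eq:step}
\|e_j\|_Y\lesssim\delta_j,\qquad|z^j|\lesssim\delta_j/\eta.
\end{equation}

To bound $\tau_j$, write $e_{j-1}=u-\sum_{1\le i<j}Fz^i$. Apply Lemma~\ref{lem:lower} with index $s$ to $u$, and with index $\bar s$ to each $Fz^i$. The last bound of Lemma~\ref{lem:upper} gives
\[
\tau_j\lesssim2^{-sjJ}\|Du\|_{s,\Omega}+\sum_{1\le i<j}\eta^{2(j-i)}|z^i|.
\]
Together with \eqref{eq:step} and $\eta^{2(j-i)-1}\le\eta^{j-i}$, this yields
\[
\delta_j\le C_1\Big(2^{-sjJ}\|Du\|_{s,\Omega}+\sum_{0\le i<j}\eta^{j-i}\delta_i\Big),
\]
with $C_1\ge1$ independent of $J$. Since $\bar s=2s_0+1$, we have $\eta2^{sJ}\le2^{-J/2}$. Fix $J$ such that $C_1\sum_{i\ge1}2^{-iJ/2}\le1/2$. Induction gives $\delta_j\le2C_12^{-sjJ}\|Du\|_{s,\Omega}$, which proves the error bound.

The spline spaces are nested and have local bases. Hence $FE_L$, its adjoint, and the stiffness matrix of level $L$ are applied in $O(h_L^{-n})$ operations. The matrices and load vectors of the coarser levels are obtained by restriction at the same cost. Each step uses a bounded number of these applications, and the costs of the steps form a geometric series.
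\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Example 1: the Hodge Laplacian}

An operator $d$ has \emph{constant complex rank} if the rank of $d(\zeta)$ is the same for all $\zeta\in\Cx^n\setminus\{0\}$.

\begin{corollary}
Let $d_{k-1}$ and $d_k$ be as in Section~\ref{sec:setting}.
\begin{enumerate}
\item[(a)] If both have constant complex rank, then $\mathcal P$ is spectrally equivalent to \eqref{eq:BKLL} on every bounded Lipschitz domain, uniformly in $\alpha>0$. Under the hypotheses of Theorem~\ref{thm:BKLL}, Theorem~\ref{thm:solver} holds for the Hodge Laplace problem uniformly in $\alpha$.
\item[(b)] If one of them does not, there are a cube and $c>0$ with the following property. For all small $H$ and all coarse spaces whose dimension is bounded independently of $\alpha$, the supremum over $\alpha$ of the two-level constant of the corresponding block of \eqref{eq:BKLL} is at least $c/H$.
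\end{enumerate}
\end{corollary}

\begin{proof}
Up to a scalar factor, each block corresponds to $D=(\varepsilon^{1/2}I;d)$, where $\varepsilon$ ranges over $(0,1)$. If $d$ has order $m_d$, then
\[
\Delta_D(\zeta)=\prod_i\big(\varepsilon+|\zeta|^{2m_d}\lambda_i(\zeta/|\zeta|)\big),
\]
where $\lambda_i(\zeta)$ are the eigenvalues of $d(\zeta)^Hd(\zeta)$. If the rank is constant, the nonzero $\lambda_i$ are bounded above and below on the unit sphere. This gives \eqref{eq:det} for each block, and hence for $D_\alpha$.

Otherwise, any sequence $\varepsilon_\nu\to0$ satisfies the hypotheses of Lemma~\ref{lem:necessity}(b). The operator $D_\nu^t$ is a multiple of the block with $\varepsilon=t^{2m_d}\varepsilon_\nu$, which lies in $(0,1)$ for large $\nu$.
\end{proof}

The operators of the de Rham and elasticity complexes have constant complex rank, see \cite[Section 2]{GS}. In contrast, let $n\ge2$, $d_{k-1}=\divergence\gradient$, and $d_k=0$. Theorem~\ref{thm:BKLL} applies on every bounded domain, so \eqref{eq:BKLL} is robust. The symbol $\zeta\cdot\zeta$ has nonzero complex roots, however, and we are in case (b). The properties of a Hilbert complex thus suffice for the first stage of the construction, but not for the second.

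\subsection{Example 2: independent weights}

Let $D_\theta=(\theta_1D_1;\dots;\theta_MD_M)$, $\theta\in(0,\infty)^M$, be admissible. Assume that there are integers $\sigma_i$ and $w_c$ such that the entries in column $c$ of $D_i$ are zero or homogeneous of degree $\sigma_i+w_c$. This family is scale invariant and has homogeneous maximal minors, so all parts of Theorem~\ref{thm:main} apply. The criterion becomes a finite test, a mesh-uniform counterpart of the joint kernel conditions in \cite{Bh}.

\begin{lemma}\label{lem:weights}
This family satisfies \eqref{eq:det} if and only if $(D_i)_{i\in\mathcal S}$ has constant complex rank for every $\mathcal S\subset\{1,\dots,M\}$.
\end{lemma}

\begin{proof}
By scale invariance it suffices to consider $|\zeta|=1$. Write $\Delta_{D_\theta}=\sum_{\mathbf k}\theta^{2\mathbf k}\Delta_{\mathbf k}$, where $\Delta_{\mathbf k}$ collects the squared moduli of the minors that use $k_i$ rows of $D_i$ for each $i$. Relabel so that $\theta_1\ge\dots\ge\theta_M$. Let $\varrho_i$ be the rank of $(D_1;\dots;D_i)(\zeta)$, let $\varrho_0=0$, and put $k_i^*=\varrho_i-\varrho_{i-1}$.

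Choosing independent rows greedily shows that $\Delta_{\mathbf k^*}(\zeta)>0$. If $\Delta_{\mathbf k}(\zeta)>0$, then $k_1+\dots+k_i\le\varrho_i$ for all $i$, with equality for $i=M$. This implies $\theta^{\mathbf k}\le\theta^{\mathbf k^*}$. If the ranks are constant, compactness of the sphere therefore gives $\Delta_{D_\theta}\eqsim\theta^{2\mathbf k^*}$, and there are only finitely many orderings.

Conversely, take $\theta_i=\lambda$ for $i\in\mathcal S$ and $\theta_i=1$ otherwise. Then $\Delta_{D_\theta}(\zeta)$ is a polynomial in $\lambda^2$ whose degree is the rank of $(D_i(\zeta))_{i\in\mathcal S}$. By \eqref{eq:det}, this degree does not depend on $\zeta$.
\end{proof}

Consider, for instance, the Cosserat energy in three dimensions with positive coefficients,
\[
\mu\|\sym\gradient u\|_\Omega^2+\lambda\|\divergence u\|_\Omega^2+\mu_c\|\curl u-2\omega\|_\Omega^2+\gamma\|\gradient\omega\|_\Omega^2+\rho_1\|u\|_\Omega^2+\rho_2\|\omega\|_\Omega^2.
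\]
The symbols of $\divergence u$, $\curl u-2\omega$, and $\omega$ have a nontrivial common kernel exactly when $\zeta\cdot\zeta=0$. Hence, on some cube, no scalable two-level method in the sense of Theorem~\ref{thm:main} is robust in all six coefficients.

On the other hand, $\mathcal P$ is robust on every parameter set on which $\min\{\lambda,\mu_c\}/\mu$ is bounded. Indeed, $|\sym(u\zeta^T)|^2\ge\frac12|u|^2|\zeta|^2$ for complex $u$ and $\zeta$. If $\lambda\lesssim\mu$, we may therefore drop the second term. If $\mu_c\lesssim\mu$, we may replace the third term by $\mu_c\|\omega\|_\Omega^2$. Either change gives a uniformly equivalent matrix $D(\zeta)^HD(\zeta)$, and the remaining operators pass the test of Lemma~\ref{lem:weights}.

\subsection{Example 3: matrix-valued parameters}

Let $v=(v_1;\dots;v_M)$ consist of $M$ vector fields, as in Brinkman models with several fluid networks. Consider
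\[
\sum_{i,j}A_{ij}(v_i,v_j)_\Omega+B_{ij}(\divergence v_i,\divergence v_j)_\Omega+C_{ij}(\gradient v_i,\gradient v_j)_\Omega,
\]
where the symmetric matrix $A$ is positive definite and the symmetric matrices $B$ and $C$ are positive semidefinite. They need not be simultaneously diagonalizable. Splitting $\Cx^n$ into the span of $\bar\zeta$ and its orthogonal complement gives
\[
\Delta_D(\zeta)=\det\big(A+|\zeta|^2(B+C)\big)\,\det\big(A+|\zeta|^2C\big)^{n-1}.
\]
Thus \eqref{eq:det} holds with $\Gamma=1$. For fixed $M$, the preconditioner $\mathcal P$ is robust with respect to all entries of $A$, $B$, and $C$.

\section{Conclusion}
\label{sec:conclusion}

For scale invariant families of admissible constant coefficient operators, one inequality for the determinant of the complex symbol decides whether the associated norms admit robust scalable subspace corrections. When it holds, a single multilevel construction works on every bounded Lipschitz domain. It then also solves the uniformly stable problems \eqref{eq:problem} in linear complexity, without a structure-preserving discretization. For the blocks of the Hodge Laplace preconditioner of \cite{BKLL} with homogeneous differentials, the inequality is equivalent to constant complex rank.

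The results concern natural boundary conditions and local norms. A fitted norm that contains an inverse operator must first be replaced by an equivalent local one, as is done in \cite{BKLL}. The error bound of Theorem~\ref{thm:solver} involves $\|Du\|_{s,\Omega}$, and whether this quantity is bounded uniformly in the parameters is a separate question of regularity. Finally, the spline degree and the constants from the general proof are far too large for practical use, and we have not carried out numerical experiments.

\end{document}
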